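# The Price of Polynomial Gates: Lower Bounds for Estimation and Merging in Softmax-Gated Multinomial-Logistic Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax-gated multinomial-logistic mixtures of experts (SGMLMoE) can be fitted with too many experts and then merged along a dendrogram. Tran et al. (2026) state near-parametric rates for this procedure with polynomial gate scores of any degree $D$. We show that the degree enters the exponent. First, with $m-1$ spare experts, no estimator beats $N^{-1/((4m-2)D)}$ locally uniformly. Second, at a fixed generic truth, barycentric merging can turn a root-$N$ accurate near-maximizer of the likelihood into a predictor with error $N^{-1/(mD)}$ for even $D$, and similarly for odd $D\ge3$. With cubic gates and one spare expert, the merged maximum-likelihood estimator has the exact rate $N^{-1/7}$. A different merge rule restores the pointwise rate $N^{-1/2}$. The lower bounds come from real solutions of the degree-$D$ extension of the Ho–Nguyen polynomial system.

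## 1. Introduction

### 1.1 Mixtures of Experts with Polynomial Scores

An SGMLMoE classifier averages multinomial-logistic experts with input-dependent softmax weights. Nguyen et al. (2024) studied maximum likelihood for linear scores and found slow rates when the slopes of an expert vanish. Tran et al. (2026) allow additive polynomial scores. Their Theorem 3 bounds a quadratic Voronoi loss by total variation, and their Table 1 reports near-parametric density and parameter rates after merging. None of these exponents depends on the degree.

### 1.2 Rates under Over-specification

For one-parameter mixtures with $m-1$ spare components, the local minimax rate is $N^{-1/(4m-2)}$ (Heinrich & Kahn, 2018). Gaussian location-scale mixtures lead to the polynomial system of Ho & Nguyen (2016), whose order is $2m$ (Zhang & Zhang, 2026). Two mixtures of $m$ Gaussians are distinguished by $4m-2$ moments (Kalai et al., 2010), and this many are needed (Hardt & Price, 2015, for $m=2$; arXiv:2612.49006 in general). Akbarian et al. (2024) showed that the Ho–Nguyen system also governs upper bounds for quadratic gates in regression.

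The cancellations in these works involve exponentials of polynomials of degree at most two. Gaussian quadrature and Gaussian sign-change bounds, which settle the Ho–Nguyen system, do not apply in higher degree. We know of no earlier statistical lower bound whose exponent grows with the gate degree.

### 1.3 Merging Redundant Experts

Dendrograms of mixing measures were introduced by Do et al. (2024). For Gaussian experts, Do et al. (2026) add second-moment corrections to the merge. The rule of Tran et al. (2026) averages the coefficients. We determine how much this averaging can cost.

### 1.4 Contributions and Paper Organization

On the algebraic side, we construct real combinations of $n$ functions $e^{p_i}-1$, with $\deg p_i\le D$, that vanish to order $nD$, and we prove that generic weights allow no more (Theorem 1). On the statistical side, we derive a lower bound for all estimators (Theorem 2) and two-sided bounds for merging (Theorems 3 and 4).

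In particular, the inverse inequality of Tran et al. fails for every $D\ge2$, and their merged rate fails for the exact maximum-likelihood estimator (MLE) already at $D=2$ and $D=3$. The expert degree is arbitrary throughout.

**Organization.** Section 2 fixes the model, Section 3 states the algebraic result, and Section 4 gives the rates. All proofs are in the appendix.

## 2. Preliminaries

**SGMLMoE Models.** We observe $N$ i.i.d. copies of $(x,y)$. Here $y\in[M]$ with $M\ge2$, and $x$ has a Lebesgue density supported in a cube of $\mathbb R^P$ centered at $0$. Let $\mathcal P_D$ be the span of $1$ and the powers $x_j^d$, for $j\in[P]$ and $d\in[D]$.

An atom $\eta=(w,v)$ consists of a gate score $w\in\mathcal P_D$ with $w(0)=0$ and logits $v\in\mathcal P_{D_V}^{M-1}$, where $D,D_V\ge1$. A mixing measure $G=\sum_i\pi_i\delta_{\eta_i}$ defines
$$
s_G(\cdot\mid x)=\frac{\sum_i\pi_ie^{w_i(x)}\,\mathsf e(v_i(x))}{\sum_i\pi_ie^{w_i(x)}},\qquad \mathsf e(v)=\operatorname{softmax}(v,0).
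$$

Let $\mathcal O_K$ be the set of probability measures with at most $K$ atoms, all in a compact set $\mathbb T$ and of weight at least $\pi_{\min}>0$. The measure $G_0=\sum_k\pi_k^0\delta_{(w_k^0,v_k^0)}$ has $K_0\ge2$ atoms in the interior of $\mathbb T$, with distinct experts. We set
$$m=K-K_0+1\ge2.$$
The lower bounds assume that $\pi_{\min}$ is below a constant depending on $(G_0,m,D)$. Implicit constants never depend on $N$ or on the fitted measure.

**Losses.** A *shift* adds one polynomial to all gate scores, which leaves $s_G$ unchanged. Let $W$ be the Wasserstein-1 distance on coefficient vectors, minimized over shifts. Near $G_0$, the Voronoi loss of Tran et al. is at least a constant times $W^2$.

Let $\mathcal D(G,G')$ be the covariate-averaged total variation between $s_G$ and $s_{G'}$, and write $\mathcal D(G)=\mathcal D(G,G_0)$.

**Maximum Likelihood and Merging.** With $\mathcal L(G)=\sum_{n\le N}\log s_G(y_n\mid x_n)$, define
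$$\mathcal M_N(\varepsilon)=\{G\in\mathcal O_K:\ \mathcal L(G)\ge\max\nolimits_{\mathcal O_K}\mathcal L-\varepsilon\}.$$
The tolerance is on the total log-likelihood, and $\mathcal M_N(0)$ is the set of MLEs.

The dendrogram repeatedly selects the pair minimizing $\frac{\pi_i\pi_j}{\pi_i+\pi_j}\|\eta_i-\eta_j\|^2$ and replaces it by its weighted average, with weight $\pi_i+\pi_j$. We write $\overline G$ for the result at level $K_0$, so the procedure is granted the true number of experts.

**Condition A (used only in Theorems 3 and 4).**

- **(A1)** $K<2K_0$.
- **(A2)** The nonconstant parts of the polynomials $w_k^0-w_{K_0}^0$ ($k<K_0$) and $v_{k,y}^0$ ($k\le K_0$, $y<M$) are linearly independent over $\mathbb Q$.
- **(A3)** Every $G\in\mathcal O_K$ with $s_G=s_{G_0}$ is a shift of $G_0$.

Condition (A1) excludes the simultaneous replication of all experts, which destroys identifiability (Zhang & Zhang, 2026). Condition (A2) holds for almost every $G_0$. Condition (A3) is the identifiability that Tran et al. also use. It follows from (A1) and (A2) when $\mathbb T$ is a small neighborhood of the true atoms (Appendix A.5, Step 3).

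## 3. Cancellation among Exponentials of Polynomials

Let $\mathcal R_D$ be the real univariate polynomials of degree at most $D$ that vanish at $0$. For $c\in\mathbb R^n$ and $p\in\mathcal R_D^n$, put
$$
F(z)=\sum_{i=1}^nc_i\big(e^{p_i(z)}-1\big)=\sum_{j\ge1}F_jz^j,
$$
and let $\operatorname{ord}F$ be its order of vanishing at $0$. For $D=2$ and positive $c$, the equations $F_1=F_2=\dots=0$ form the Ho–Nguyen system.

**Visible Solutions.** We call $p$ *visible* if the signed measure
$$\mu=\sum_ic_i\big(\delta_{p_i'(0)}-\delta_0\big)$$
is nonzero. Then the rescaled polynomials $p_i(\rho z)$ produce a parameter discrepancy of order $\rho$.

Visibility is the main difficulty. Substituting $z^k$ into a low-degree solution multiplies its order by $k$. It also shrinks the discrepancy to $\rho^k$, and so gives no new statistical bound.

**Two Exponents.** Let $\bar r=\bar r(m,D)$ be the largest order over all $c\in(0,\infty)^m$ and $p\ne0$. Put
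$$
r_*=\begin{cases}mD,&D\text{ even},\\ m(D-1)+2,&D\text{ odd}.\end{cases}
$$

**Theorem 1 (Orders of cancellation).** *Let $m\ge2$ and $D\ge1$.*

*(a) For each $n$ and all $c$ outside a proper algebraic subset of $\mathbb R^n$, every $p\neq0$ has $\operatorname{ord}F\le nD$.*

*(b) Let $n=2m-1$. For a nonempty open set of vectors $c$ with $m$ positive entries, $m-1$ negative entries and positive sum, some visible $p$ has $\operatorname{ord}F=(2m-1)D$.*

*(c) Let $n=m$. For a nonempty open set of positive vectors $c$, some visible $p$ has $\operatorname{ord}F=r_*$.*

*(d) We have $r_*\le\bar r\le m+\binom{m+1}2(D-1)$, and $\bar r(2,3)=7$.*

By (a), the order in (b) is optimal for generic weights, as is the order in (c) for even $D$. The value $7>2\cdot3$ shows that exceptional weights can do better. Thus the following result does not extend to $\bar r=mD$.

**Fact 1** (Zhang & Zhang, 2026, Theorem 2.2). *$\bar r(m,2)=2m$.*

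## 4. Lower Bounds for Estimation and Aggregation

### 4.1 A Limit for Every Estimator

**Theorem 2 (Local minimax lower bound).** *Let $\epsilon_N=N^{-1/((4m-2)D)}$. There is $\kappa>0$ such that, for all large $N$,*
$$
\inf_{\widetilde G_N}\ \sup_{G\in\mathcal O_K:\ W(G,G_0)\le\epsilon_N}\mathbb P_G\big(W(\widetilde G_N,G)\ge\kappa\epsilon_N\big)\ge\frac14 ,
$$
*where the infimum is over all estimators.*

The bound holds around every $G_0$ of Section 2 and needs no vanishing slopes. With a single spare expert, uniform accuracy $\epsilon$ already requires order $\epsilon^{-6D}$ samples.

### 4.2 What Merging Does to the Density

**A Corrected Merge.** Let $T_D$ map a smooth function to the constant term and the terms $x_j^d$, $d\le D$, of its Taylor series at $0$. For each cluster $V$ at level $K_0$ of the dendrogram, define one atom by
$$
\log\pi_*+w_*=T_D\Big[\log\sum_{i\in V}\pi_ie^{w_i}\Big],\qquad
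v_*=T_{D_V}\Big[\frac{\sum_{i\in V}\pi_ie^{w_i}v_i}{\sum_{i\in V}\pi_ie^{w_i}}\Big].
$$
Call the resulting measure $G^\sharp$.

**Theorem 3 (Inverse bound and merging error).** *Under Condition A, for $G\in\mathcal O_K$ with $\mathcal D(G)$ sufficiently small,*
$$
\mathcal D(\overline G)+\mathcal D(G)\ \asymp\ W(G,G_0)^2+\mathcal D(G)\ \lesssim\ \mathcal D(G)^{2/\bar r},
$$
$$
W(G^\sharp,G_0)+\mathcal D(G^\sharp)\ \lesssim\ \mathcal D(G).
$$

Barycentric merging therefore converts squared parameter error into prediction error. For $D=1$ this is harmless, since $\bar r=2$.

For $D\ge2$, Theorem 1(c) gives measures with $W\asymp\rho$ and $\mathcal D\lesssim\rho^{r_*}$, where $r_*\ge4$. These contradict Theorem 3 of Tran et al. The linear independence used in its proof fails because a product of two features can be another feature.

### 4.3 Rates after Merging

**Theorem 4 (Rates at a fixed truth).** *Assume Condition A and $D\ge2$, and let the data follow $G_0$. There is $\kappa>0$ such that the following hold.*

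*(a) Fix $\varepsilon\ge0$. Uniformly over $G\in\mathcal M_N(\varepsilon)$,*
$$\mathcal D(G)+\mathcal D(G^\sharp)+W(G^\sharp,G_0)=O_{\mathbb P}(N^{-1/2}),\qquad \mathcal D(\overline G)=O_{\mathbb P}(N^{-1/\bar r}).$$

*(b) For every $\varepsilon>0$,*
$$\liminf_N\mathbb P\big(\mathcal D(\overline G)\ge\kappa N^{-1/r_*}\text{ for some }G\in\mathcal M_N(\varepsilon)\big)>0.$$

*(c) Suppose that $m\ge3$, or $D=3$, or $D$ is even and $K_0\ge3$. Then*
$$\liminf_N\mathbb P\big(\mathcal D(\overline G)\ge\kappa N^{-\lfloor D/2\rfloor/\bar r}\text{ for every MLE }G\big)>0.$$

Since $\bar r\ge2m\lfloor D/2\rfloor$, the error in (c) is at least of order $N^{-1/(2m)}$. For $D\in\{2,3\}$, parts (a) and (c) match. With one spare expert, $2D=r_*\le\bar r\le3D-1$, so the linear dependence on $D$ in (b) is correct up to a factor $3/2$.

**Table 1.** Summary of rates. The last two columns give the worst density error over $\mathcal M_N(\varepsilon)$, for $\varepsilon>0$, under Condition A. Lower bounds hold with probability bounded away from zero.

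| Setting | Minimax lower bound in $W$ | Barycentric merge | Corrected merge |
|---|---|---|---|
| $D=1$ | $N^{-1/(4m-2)}$ | $O(N^{-1/2})$ | $O(N^{-1/2})$ |
| $D=2$ | $N^{-1/(8m-4)}$ | exactly $N^{-1/(2m)}$ | $O(N^{-1/2})$ |
| $D=3$, $m=2$ | $N^{-1/18}$ | exactly $N^{-1/7}$ | $O(N^{-1/2})$ |
| any $D\ge2$ | $N^{-1/((4m-2)D)}$ | between $N^{-1/r_*}$ and $N^{-1/\bar r}$ | $O(N^{-1/2})$ |

**Conclusion and Perspectives.** The pointwise loss from averaging coefficients is avoidable, whereas the uniform loss in Theorem 2 is intrinsic to polynomial gates. Three questions remain open. We do not prove a minimax upper bound, and exceptional weights may make the true rate slower still. We do not determine $\bar r$ in general. For $D\ge4$, the exponent $r_*$ is proved for near-maximizers with arbitrarily small tolerance, while for exact maximizers we prove only Theorem 4(c).

---

# Supplementary Materials

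**Appendix Organization.** Appendix A.1 describes the method and its antecedents. Appendix A.2 constructs the basic polynomials, and Appendices A.3–A.6 prove Theorems 1–4.

## A. Proofs of Main Results

### A.1 Technical Contributions

We first construct real polynomials $q$ such that $e^q$ has $D-1$ consecutive zero Taylor coefficients at a prescribed position. A contour integral with positive integrand shows that one of them has $q'(0)\neq0$. We then add light atoms one at a time, each cancelling a new block of coefficients.

Several ingredients have precedents. Factorizations of $1\pm z^L$ underlie high-order approximation of circles (Lyche & Mørken, 1994). Identity (2) below is of the kind satisfied by Shabat polynomials of trees of diameter four (Lando & Zvonkin, 2004). For two atoms, the order $2D$ is the one predicted for planar parametric approximation (Rababah, 1993), whose interpolation form is treated by Kozak (2022). The Wronskian bound is classical (Voorhoeve et al., 1975). The inverse bound follows the Taylor-expansion method of Ho & Nguyen (2016), and the corrected merge is in the spirit of Do et al. (2026).

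**Weighted Size.** For $p_i=\sum_dp_{i,d}z^d$, put $\varrho(p)=\max_{i,d}|p_{i,d}|^{1/d}$. Replacing $z$ by $\lambda z$, with $\lambda>0$, multiplies $\varrho$ by $\lambda$ and $F_j$ by $\lambda^j$. Hence $|F_j|\lesssim\varrho^j$ for bounded weights.

Suppose that $F_1=\dots=F_r=0$ forces $p=0$ for all $c$ in a compact set. Compactness of $\{\varrho=1\}$ then gives, uniformly over that set,
$$
\max_{j\le r}\ \varrho(p)^{-j}|F_j|\gtrsim1\qquad(p\neq0).\tag{1}
$$

### A.2 Exponentials with a Maximal Gap

Write $e^q=\sum_jh_j(q)z^j$. Call $q\in\mathcal R_D\setminus\{0\}$ an *$n$-gap polynomial* if $h_{n+1}=\dots=h_{n+D-1}=0$.

**Lemma 1.** *Let $n,D\ge1$.*

*(i) At every $n$-gap polynomial, even one with complex coefficients, $h_n\ne0$ and $h_{n+D}\ne0$. Moreover, the Jacobian of $(h_{n+1},\dots,h_{n+D})$ is invertible there.*

*(ii) There is a real $n$-gap polynomial with $h_{n+D}>0$. If $n$ is even, it can be chosen with $h_n>0$. If $n+D$ is even, it can be chosen with either sign of $h_n$.*

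*(iii) There is a real $D$-gap polynomial with $q'(0)>0$ and $h_{2D}=(-1)^{D+1}$.*

*Proof.* Put $L=n+D$. For $\tau\in[0,1]$, let $R=1-\tau q$ and $E=R^{-1/\tau}$, with $E=e^q$ at $\tau=0$. In this proof, $h_j$ denotes the $j$-th Taylor coefficient of $E$. It is a polynomial in $(\tau,q)$ and scales in the same way as $F_j$.

**Step 1: A Polynomial Identity.** Suppose that $q\ne0$ and $h_{n+1}=\dots=h_{L-1}=0$. Let $Q=\sum_{j\le n}h_jz^j$. Since $RE'=q'E$ and $E=Q+h_Lz^L+O(z^{L+1})$,
$$
RQ'-q'Q=-Lh_Lz^{L-1}.\tag{2}
$$
Indeed, the two sides agree modulo $z^L$ and have degree below $L$.

The left side has degree exactly $\deg Q+\deg q-1$, because its leading coefficient is $-(\tau\deg Q+\deg q)$ times the product of those of $Q$ and $q$. Hence $h_L\ne0$, $\deg q=D$ and $\deg Q=n$, so $h_n\ne0$. Since $Q(0)=1$, identity (2) also shows that $Q$ has simple zeros and is coprime to $R$.

The derivative of $E$ in a direction $u$, with $\deg u\le D$ and $u(0)=0$, is $uE/R$. Suppose that its coefficients of degrees $n+1,\dots,L$ vanish. Then $uE/R=S+O(z^{L+1})$ with $\deg S\le n$, and so $uQ=SR+O(z^{L+1})$. Both products have degree at most $L$, so they are equal. By coprimality, $S$ is a constant multiple of $Q$. As $S(0)=0$, we get $S=0$ and $u=0$. This proves (i) for every $\tau$.

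**Step 2: Continuation from $\tau=1$.** Fix $\sigma=\pm1$ and consider the real solutions of
$$(h_{n+1},\dots,h_L)=(0,\dots,0,\sigma).$$
By Step 1 and the argument for (1), they are bounded uniformly in $\tau$ and have invertible Jacobian. By the implicit function theorem, each real solution at $\tau=1$ extends to a continuous path of real solutions on $[0,1]$. Along this path $h_n$ never vanishes, so it keeps its sign.

At $\tau=1$, take a real factorization
$$1-\sigma z^L=QR,\qquad \deg Q=n,\quad Q(0)=R(0)=1.$$
Then $q=1-R$ is a solution, since $1/R=Q+\sigma z^L+O(z^{L+1})$.

Now let $\sigma=1$. The real factors of $1-z^L$ are $1-z$, monic quadratics, and, for even $L$, the factor $1+z$. For odd $n$, use $1-z$ and quadratics. For even $n$, use only quadratics, which gives $h_n>0$. If $L$ is even, the sign of $h_n$ is reversed by exchanging $1-z$ for $1+z$, or one quadratic for $1-z^2$. This proves (ii).

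**Step 3: A Separating Curve.** Take $n=D$ and $\sigma=(-1)^{D+1}$. Then $1-\sigma z^L=1+(-iz)^L$ is even and has no zero on the imaginary axis. Start the path by giving $Q$ its $D$ zeros in the left half-plane. By (2),
$$
\Omega:=\frac{Q'}Q-\frac{q'}R=-\frac{L\sigma z^{L-1}}{QR}.
$$
Near $0$, uniformly in $\tau\in[0,1]$, we can write $\int_0^z\Omega=\phi(z)^L$ with $\phi$ holomorphic and $\phi(z)=-iz(1+O(z))$. For $0\le s\le s_0$, with $s_0$ small and independent of $\tau$, define
$$
\gamma(s)=\phi^{-1}(s^{1/L})=is^{1/L}\big(1+O(s^{1/L})\big).\tag{3}
$$

For $\tau>0$, continue $\gamma$ as a solution of $\dot\gamma=1/\Omega(\gamma)$. This vector field is holomorphic on $\mathbb C\setminus\{0\}$. Along the solution,
$$|Q(\gamma(s))|\,|R(\gamma(s))|^{1/\tau}=e^s.$$
For $s$ in a compact subset of $(0,\infty)$, this identity confines $\gamma$ to a compact set avoiding $0$ and the zeros of $QR$. So $\gamma$ exists for all $s$ and depends continuously on $\tau$. It tends to infinity with $s$, locally uniformly in $\tau\in(0,1]$. The vector field is real on the real axis, so uniqueness of solutions gives $\operatorname{Im}\gamma(s)>0$ for all $s>0$.

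**Step 4: Positivity of the Linear Coefficient.** For large $S$, form a closed contour as follows. Follow $\bar\gamma$ backwards from $\bar\gamma(S)$ to $0$, then follow $\gamma$ to $\gamma(S)$. Return along the arc of $|z|=|\gamma(S)|$ through the negative real axis.

At $\tau=1$, the curve $\gamma$ is the positive imaginary axis. The winding number is then $1$ at the zeros of $Q$ and $0$ at those of $R$. As $\tau$ ranges over a compact subinterval of $(0,1]$, these zeros move continuously and, for large $S$, never meet the contour. The winding numbers are therefore the same for every $\tau>0$.

The function $\Omega(z)/z$ is holomorphic at $0$ and is $O(|z|^{-2})$ at infinity. Also, $\Omega\,dz=ds$ along $\gamma$ and $\bar\gamma$. Applying the residue theorem and letting $S\to\infty$ gives
$$
q'(0)=Q'(0)=-\sum_{Q(a)=0}\frac1a=\frac1\pi\int_0^\infty\frac{\operatorname{Im}\gamma(s)}{|\gamma(s)|^2}\,ds .
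$$
The integrand is positive. By (3), its integral over $[0,s_0]$ is bounded below by a positive constant independent of $\tau$. Letting $\tau\to0$ proves (iii). ∎

### A.3 Proof of Theorem 1

Call $(c,p)$ *$r$-regular* if $F_1=\dots=F_{r-1}=0$ and the derivative of $(F_1,\dots,F_{r-1})$ with respect to $p$ is onto. The one-term pair $(c,p)=(1,0)$ is $(D+1)$-regular.

**Step 1: Two Ways to Add a Term.** Let $(c,p)$ be $r$-regular.

*Move A.* Take an $(r-1)$-gap polynomial $q$. Add the polynomial $q(z/\epsilon^2)$ with weight $\epsilon^{2r-1}$. The new coefficients are $F_j+\epsilon^{2r-1-2j}h_j(q)$. For $\epsilon>0$, they vanish for all $j<r+D-1$ exactly when
$$
\begin{aligned}
F_j+\epsilon^{2r-1-2j}h_j(q)&=0&&(j<r),\\
\epsilon^{2j+1-2r}F_j+h_j(q)&=0&&(r\le j<r+D-1).
\end{aligned}
$$
At $\epsilon=0$ these equations hold. Their derivative in $(p,q)$ is block diagonal and onto, by Lemma 1(i). For small $\epsilon>0$, the implicit function theorem gives a nearby solution, which is $(r+D-1)$-regular. Its order is exactly $r+D-1$, because the next coefficient is $\epsilon^{1-2D}h_{r+D-1}(q)+O(1)$.

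*Move B.* Suppose also that $F_r\neq0$. Take an $r$-gap polynomial $q$ and fix $b=-F_r/h_r(q)$. Add $q(z/\epsilon)$ with weight $b\epsilon^r$. The equations are now
$$
\begin{aligned}
F_j+b\epsilon^{r-j}h_j(q)&=0&&(j\le r),\\
\epsilon^{j-r}F_j+b\,h_j(q)&=0&&(r<j<r+D).
\end{aligned}
$$
They hold at $\epsilon=0$. The derivative of $(h_r,\dots,h_{r+D-1})$ is onto: Lemma 1(i) handles the last $D-1$ entries, and rescaling $z$ changes only the first. The full derivative is thus block triangular and onto.

For small $\epsilon>0$ we obtain an $(r+D)$-regular pair of order exactly $r+D$. Its first nonzero coefficient has the sign of $b\,h_{r+D}(q)$.

**Step 2: Parts (b) and (c).** Apply Move A to $(1,0)$ with the polynomial of Lemma 1(iii). This gives a visible solution of order $2D$ with two positive weights.

Later moves preserve visibility when $\epsilon$ is small. Indeed, as $\epsilon\to0$, the new weight tends to zero and the old polynomials converge to their previous values. Hence $\int\varphi\,d\mu$ converges to its previous value for every bounded continuous $\varphi$.

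Let $D$ be even. Then all orders reached by Move B are even, so Lemma 1(ii) lets us choose the sign of each new weight. Each move raises the order by $D$, which gives the solutions in (b) and (c).

Let $D$ be odd. For (c), apply Move A another $m-2$ times, reaching order $m(D-1)+2$. For (b), note that $F_{2D}>0$ after the first move, and alternate two versions of Move B.

- If $r$ is even and $F_r>0$, choose $h_r>0$. The new weight is negative and the new order is odd.
- If $r$ is odd, then $r+D$ is even. Choose $h_{r+D}>0$ and the sign of $h_r$ that makes $b>0$. The new weight is positive, the new order is even, and the first nonzero coefficient is positive.

With $2m-1$ terms, the signs are $+,+,-,+,-,\dots,-$ and the order is $(2m-1)D$.

In all cases the weights have positive sum, since $c_1=1$ and the others are small. By regularity, the solutions persist when $c$ is perturbed, which gives the open sets.

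**Step 3: Part (a).** Let $\Sigma_n\subset\mathbb C^n$ be the set of $c$ for which $F_1=\dots=F_{nD}=0$ has a nonzero complex solution. The substitution $p_{i,d}=y_{i,d}^d$ makes these equations homogeneous, so $\Sigma_n$ is algebraic by projective elimination. We show by induction that it is proper. Clearly $1\notin\Sigma_1$.

Let $c\notin\Sigma_{n-1}$, and suppose that $(c,\epsilon)\in\Sigma_n$ along a sequence $\epsilon\downarrow0$. The corresponding solutions have $p_n\ne0$, so we rescale to $\varrho(p_n)=1$. Put $\rho=\varrho(p_1,\dots,p_{n-1})$.

By (1), which also holds over $\mathbb C$, we have $\rho^j\lesssim\epsilon$ for some $j\le(n-1)D$. Thus $\rho\to0$ and $\rho^{(n-1)D}\lesssim\epsilon$. For $(n-1)D<j\le nD$, it follows that
$$\epsilon|h_j(p_n)|\lesssim\rho^j=o(\epsilon).$$
A limit point of $p_n$ is then a nonzero polynomial with $D$ consecutive vanishing $h_j$. This contradicts Lemma 1(i).

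**Step 4: The General Upper Bound.** Let $c$ be positive and $p\ne0$. After collecting equal exponents, $F$ is a combination, with nonzero coefficients, of $\nu\le m+1$ linearly independent exponentials. Their Wronskian is an exponential times a nonzero polynomial of degree at most $\binom\nu2(D-1)$. Replacing one exponential by $F$ shows that the Wronskian vanishes to order at least $\operatorname{ord}F-\nu+1$. This gives the upper bound in (d), and the lower bound is (c).

We also record a consequence of positivity. If $k=\min_i\operatorname{ord}p_i$, then
$$
2k>D\quad\Longrightarrow\quad F_{2k}=\tfrac12\sum_ic_ip_{i,k}^2>0.\tag{4}
$$

**Step 5: $\bar r(2,3)\ge7$.** For $\lambda\in(0,1)$ and $t=1-2\lambda$, the Bernoulli cumulants give
$$
\begin{aligned}
J_t(u)&:=\frac{\log(1-\lambda+\lambda e^u)-\lambda u}{\lambda(1-\lambda)}\\
&=\frac{u^2}2+\frac{tu^3}6+\frac{(3t^2-1)u^4}{48}+\frac{t(3t^2-2)u^5}{120}+\frac{(15t^4-15t^2+2)u^6}{1440}+\cdots.
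\end{aligned}
$$
The coefficients extend continuously to $J_1(u)=e^u-1-u$.

Substitute $u=z+(\zeta-t/2)z^2+az^3$. The coefficients of $z^4$ and $z^5$ vanish exactly when
$$
a=-\frac{\zeta^2}2+\frac{t^2}{16}+\frac1{48},\qquad 40\zeta^3-40t\zeta^2+(15t^2+5)\zeta-2t^3-2t=0 .
$$
The cubic has positive derivative in $\zeta$. So there is a unique real solution, and it is continuous in $t$.

At $t=0$, the solution is $u=z+z^3/48$, and the coefficient of $z^6$ is $-1/7680$. At $t=1$, uniqueness makes $u$ a rescaling of the polynomial in Lemma 1(iii), so this coefficient is positive. It therefore vanishes at some $t\in(0,1)$.

At that value, $\log(1-\lambda+\lambda e^u)=v+O(z^7)$ for some $v\in\mathcal R_3$. Take $c=(\lambda,1-\lambda)$ and $p=(u-v,-v)$.

**Step 6: $\bar r(2,3)\le7$.** Suppose that $\operatorname{ord}F\ge8$, and put $f=p_1'$ and $g=p_2'$. By (4) and $F_1=0$, the numbers $f(0)$ and $g(0)$ are nonzero with opposite signs. The Wronskian of $F'$ and $ge^{p_2}$ is nonzero and $O(z^6)$. Comparing degrees,
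$$fg(f-g)+f'g-fg'=\text{a nonzero multiple of }z^6 .$$
Thus $f$, $g$ and $f-g$ are quadratics. Evaluating at $0$ shows that $f$ and $g$ are not proportional.

If their span contains the constants, the three monic quadratics have the same linear coefficient. The $z^5$ term forces it to be zero. Then $fg(f-g)$ is even, while $f'g-fg'$ is a nonzero multiple of $z$, which is impossible.

Otherwise the span has a basis $U=z^2+\alpha$, $V=z-\beta$, and for some $\chi\neq0$,
$$\prod_{i=1}^3(U-s_iV)=z^6+\chi\,(z^2-2\beta z-\alpha).$$
The terms $z^5,z^4,z^3$ force the elementary symmetric functions of the $s_i$ to be $0$, $-3\alpha$ and $6\alpha\beta$. The remaining terms give
$$
15\alpha\beta^2=\chi,\qquad 6\alpha^2\beta-18\alpha\beta^3=-2\beta\chi,\qquad \alpha^3-3\alpha^2\beta^2+6\alpha\beta^4=-\alpha\chi .
$$
The first two equations give $\alpha=-2\beta^2\ne0$. The third then reads $16\beta^4=30\beta^4$, a contradiction. ∎

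### A.4 Proof of Theorem 2

**Step 1: Two Hypotheses.** Take $(c,p)$ from Theorem 1(b), scaled so that the positive weights sum to one. The probability measures
$$
\nu_+=\sum_{c_i>0}c_i\delta_{p_i},\qquad \nu_-=\Big(\sum_ic_i\Big)\delta_0+\sum_{c_i<0}|c_i|\delta_{p_i}
$$
have at most $m$ atoms each, and $\int e^{p}\,d(\nu_+-\nu_-)=F$.

Define $G_\pm$ by replacing the first atom of $G_0$ by the atoms $(w_1^0+p(\rho x_1),\,v_1^0)$, with $p$ weighted by $\pi_1^0\nu_\pm$. For small $\rho$, we have $G_\pm\in\mathcal O_K$ and $W(G_\pm,G_0)\lesssim\rho$.

The numerators and denominators of $s_{G_+}$ and $s_{G_-}$ differ by $O(|F(\rho x_1)|)$. All class probabilities are bounded below, so
$$\mathrm{KL}(\mathbb P_{G_+}\|\mathbb P_{G_-})\lesssim\sup|s_{G_+}-s_{G_-}|^2\lesssim\rho^{(4m-2)D}.$$

**Step 2: Separation.** By visibility, some 1-Lipschitz function $\varphi$ has $\int\varphi\,d\mu\ne0$. Let $a(\eta)$ be the coefficient of $x_1$ in $w-w_1^0$. Testing against $\rho\,\varphi(a(\eta)/\rho)$ shows that the unshifted Wasserstein distance between $G_+$ and $G_-$ is at least $\kappa_1\rho$, with $\kappa_1>0$.

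After a shift $t$, the distance is at least $\kappa_1\rho-\|t\|$. It is also $\gtrsim\min(\|t\|,1)$, because the second true atom must be transported and the true experts are distinct. Hence $W(G_+,G_-)\gtrsim\rho$.

**Step 3: Testing.** Take $\rho=\lambda\epsilon_N$ with a small constant $\lambda>0$. Both hypotheses lie in the stated neighborhood. By Pinsker's inequality, the two sample laws are within total variation $1/2$. The open $W$-balls of radius $W(G_+,G_-)/2$ around the hypotheses are disjoint. So under one hypothesis, any estimator misses the corresponding ball with probability at least $1/4$. ∎

Perturbing the experts by $o(N^{-1/2})$ makes them pairwise distinct in both hypotheses without affecting the conclusion.

### A.5 Proof of Theorem 3

Let $\|\cdot\|$ be the $C^\ell$ norm on the cube, with $\ell=P+\bar r+D_V$. By compactness and (A3), $\mathcal D(G)\to0$ implies $W(G,G_0)\to0$. We work under the latter assumption, which is all that Steps 1–3 use.

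**Step 1: Normal Form.** After a shift, every fitted atom is near a true atom, because the weights are bounded below. This defines nonempty cells $V_k$ of size at most $m$. By (A1), some cell $V_{k_*}$ is a singleton.

Shift the gates and rescale all weights so that this atom has exactly its true gate and weight. For $i\in V_k$, write
$$\pi_i=\pi_k^0\alpha_i,\qquad w_i=w_k^0+p_i,\qquad v_i=v_k^0+q_i.$$
The $\alpha_i$ stay in a compact subset of $(0,\infty)$, and $p_i,q_i\to0$. Define
$$
A_k=\sum_{i\in V_k}\alpha_ie^{p_i}-1,\qquad B_k=\sum_{i\in V_k}\alpha_ie^{p_i}q_i,\qquad C_k=\sum_{i\in V_k}\alpha_iq_iq_i^\top,
$$
$$
\Delta=\sum_k\big(\|A_k\|+\|B_k\|+\|C_k\|\big),\qquad\theta=\max_i\|p_i\|.
$$
Then $A_{k_*}=0$ and $\Delta\to0$.

On each coordinate axis, $A_k-A_k(0)$ is a function $F$ with at most $m$ positive weights. Splitting a term shows that (1) applies with $r=\bar r$ also when there are fewer than $m$. The $p_i$ are determined by their restrictions to the axes. Using this, and the trace of $C_k$, we obtain
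$$
\theta^{\bar r}\lesssim\Delta,\qquad\|q_i\|^2\lesssim\Delta.\tag{5}
$$
In particular, $\Delta=0$ only if $G$ is a shift of $G_0$.

**Step 2: Linearization.** Let $g_k$ be the true gate probabilities, and write $\mathsf e_k=\mathsf e(v_k^0)$ and $s_0=s_{G_0}$. We have the exact identity
$$
\Big(1+\sum_kg_kA_k\Big)(s_G-s_0)=\sum_kg_k\sum_{i\in V_k}\alpha_ie^{p_i}\big(\mathsf e(v_k^0+q_i)-s_0\big).
$$
Expand $\mathsf e$ to second order and use $\sum_kg_k(\mathsf e_k-s_0)=0$. The remainder is $O\big(\sum_i\|q_i\|^2(\theta+\|q_i\|)\big)=o(\Delta)$. Hence, in the norm $\|\cdot\|$,
$$
s_G-s_0=\Lambda(A,B,C)+o(\Delta),\tag{6}
$$
where
$$
\Lambda(A,B,C)=\sum_kg_k\Big[A_k(\mathsf e_k-s_0)+\nabla\mathsf e(v_k^0)B_k+\tfrac12\nabla^2\mathsf e(v_k^0):C_k\Big].
$$
By (5), replacing $e^{p_i}$ by $\sum_{j\le\bar r}p_i^j/j!$ changes $A_k$ and $B_k$ by $o(\Delta)$. So in (6) we may regard $(A,B,C)$ as lying in a fixed finite-dimensional space of polynomials, with each $C_k$ symmetric.

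**Step 3: The Kernel of $\Lambda$.** Suppose that $\Lambda(A,B,C)=0$ almost surely for polynomial $A,B,C$. By analyticity it vanishes identically. Clearing denominators gives a polynomial relation over $\mathbb R[x]$ among the exponentials of the polynomials in (A2).

By (A2), the exponents of distinct monomials in this relation differ by nonconstant polynomials. Such exponentials are linearly independent over $\mathbb R[x]$, as one sees by comparing growth along a generic line. Hence, for each fixed $x$, the relation holds with $(g_k)$ replaced by any probability vector and the $v_k^0(x)$ by arbitrary vectors.

Taking $g_k=1$ gives $\nabla\mathsf e(v)B_k+\frac12\nabla^2\mathsf e(v):C_k=0$ for all $v$. For very negative $v$, the last coordinate of $\mathsf e$ expands as
$$\Big(1+\sum_ye^{v_y}\Big)^{-1}=\sum_{n\in\mathbb N_0^{M-1}}a_ne^{n\cdot v},\qquad a_n\neq0.$$
Thus $B_k\cdot n+\frac12n^\top C_kn=0$ for all $n$, so $B_k=0$ and $C_k=0$. Taking $g_k=g_l=\frac12$ then gives $A_k=A_l$.

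The kernel therefore consists of the triples with $B=0$, $C=0$ and all $A_k$ equal. Since $A_{k_*}=0$, equivalence of norms in (6) gives
$$
\mathcal D(G)\asymp\|s_G-s_0\|\asymp\Delta.\tag{7}
$$

This also verifies (A3) for small $\mathbb T$. Consider measures with density $s_0$ whose atoms approach the true atoms. Any limit $\sum_k\alpha_k\pi_k^0\delta_{\eta_k^0}$ satisfies $\Lambda(\alpha,0,0)=0$, so it equals $G_0$. Eventually (7) applies and gives $\Delta=0$.

**Step 4: Parameter Error.** After any further shift $t$, atom $i$ is at distance $\gtrsim\min(\|p_i+t\|,1)$ from the support of $G_0$. Comparing with the singleton, which has $p_i=0$, gives $W(G,G_0)\gtrsim\theta$. By (5), also $W(G,G_0)\lesssim\theta+\Delta^{1/2}$. Thus
$$W(G,G_0)^2+\Delta\asymp\theta^2+\Delta\lesssim\Delta^{2/\bar r}.$$

**Step 5: Barycentric Merging.** Within-cell dissimilarities tend to zero, while those across cells stay bounded below. So the clusters at level $K_0$ are the cells.

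Let $\bar\alpha_k=\sum_{V_k}\alpha_i=1+A_k(0)$, and let $\bar p_k,\bar q_k$ be the weighted averages in cell $k$. Then
$$
\bar\alpha_k\bar p_k=A_k-A_k(0)-\sum_{i\in V_k}\alpha_i(e^{p_i}-1-p_i),
$$
$$
\bar\alpha_k\bar q_k=B_k-\sum_{i\in V_k}\alpha_i(e^{p_i}-1)q_i=O(\Delta+\theta^2).
$$
For small $p_i$, we have $e^{p_i}-1-p_i\ge p_i^2/4$ pointwise. The sum in the first line therefore has norm comparable to $\max_{V_k}\|p_i\|^2$.

Applying (7) to $\overline G$ gives
$$\mathcal D(\overline G)\asymp\sum_k\big(|\bar\alpha_k-1|+\|\bar p_k\|+\|\bar q_k\|\big).$$
Consequently,
$$
\mathcal D(\overline G)+\Delta\asymp\theta^2+\Delta.\tag{8}
$$
Together with Step 4 and (7), this proves the first claim.

**Step 6: Corrected Merging.** The corrected merge commutes with shifts and with rescaling of the weights. Its gate and expert scores in cell $k$ are
$$
\log\pi_k^0+w_k^0+T_D[\log(1+A_k)],\qquad v_k^0+T_{D_V}[B_k/(1+A_k)].
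$$
Both corrections are $O(\Delta)$, which proves the second claim. ∎

### A.6 Proof of Theorem 4

Let $\mathcal B$ be the set of functions $f(x,y)$ with $\max_y\|f(\cdot,y)\|\le1$, and let $\mathbb P_N$ be the empirical measure. We use two standard results.

**Fact 2** (van der Vaart & Wellner, 1996, Corollary 2.7.2 and Theorem 2.5.6). *Since $\ell>P/2$, the process $\sqrt N(\mathbb P_N-\mathbb P_{G_0})$ converges in law in $\ell^\infty(\mathcal B)$ to a tight centered Gaussian process $\mathbb G$ with the same covariance.*

**Fact 3** (van der Vaart & van Zanten, 2008, Lemma 5.1). *The support of a centered Gaussian element of a separable Banach space is the closure of its reproducing kernel Hilbert space.*

**Step 1: Part (a).** By (7), compactness and (A3), $\|\log(s_G/s_0)\|\lesssim\mathcal D(G)$ on all of $\mathcal O_K$. For $G,G'\in\mathcal O_K$,
$$\mathcal L(G)-\mathcal L(G')=N(\mathbb P_N-\mathbb P_{G'})\log\frac{s_G}{s_{G'}}-N\,\mathrm{KL}(\mathbb P_{G'}\|\mathbb P_G).$$
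By Pinsker's inequality,
$$
\mathcal L(G)-\mathcal L(G')\le CN\|\mathbb P_N-\mathbb P_{G'}\|_{\mathcal B}\big(\mathcal D(G)+\mathcal D(G')\big)-2N\mathcal D(G,G')^2.\tag{9}
$$
Take $G'=G_0$. Fact 2 gives $\sup_{\mathcal M_N(\varepsilon)}\mathcal D(G)=O_{\mathbb P}(N^{-1/2})$, and Theorem 3 completes (a). This step also holds for $D=1$.

**Step 2: An Event of Positive Probability.** Let $(c,p)$ have $m$ positive weights summing to one, with $F=\beta z^r+O(z^{r+1})$ and $\beta\ne0$. Define $G_N$ by splitting the first true atom according to $\sum_ic_i\delta_{p_i}$, as in Appendix A.4, with $\rho=N^{-1/(2r)}$. Then, uniformly in $x$,
$$\sqrt N(s_{G_N}-s_0)\to\psi:=\beta x_1^r\,g_1(\mathsf e_1-s_0).$$

Hence, under $G_0$, the process $\sqrt N(\mathbb P_N-\mathbb P_{G_N})$ converges in law to $\mathbb G-\Psi$, where $\Psi f=\operatorname{Cov}_{G_0}(f,\psi/s_0)$. Since $\psi/s_0$ is a multiple of an element of $\mathcal B$, the functional $\Psi$ lies in the reproducing kernel Hilbert space of $\mathbb G$.

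By Fact 3 and the portmanteau theorem, for each $\xi\in(0,1)$ the event
$$E_N=\big\{\sqrt N\|\mathbb P_N-\mathbb P_{G_N}\|_{\mathcal B}<\xi\big\}$$
has $\liminf_N\mathbb P(E_N)>0$. On $E_N$, inequality (9) gives, for all $G\in\mathcal O_K$,
$$
\mathcal L(G)-\mathcal L(G_N)\le C\xi(1+t)-2t^2,\qquad t=\sqrt N\,\mathcal D(G,G_N),\tag{10}
$$
where $C$ does not depend on $\xi$.

**Step 3: Part (b).** Use the visible solution of Theorem 1(c). For small $\xi$, inequality (10) shows that $G_N\in\mathcal M_N(\varepsilon)$ on $E_N$. For this measure, $\theta^2\asymp N^{-1/r_*}$ and $\Delta\asymp N^{-1/2}$. Since $r_*\ge4$, relation (8) proves (b).

**Step 4: A Large Coefficient of Every MLE.** For (c), put $r=\bar r$. If $m\ge3$ or $D=3$, then $r>2D$ by Theorem 1(d). Whenever $r>2D$, use any solution of order $r$ in Step 2.

The remaining case has $m=2$, $r=2D$, $D$ even and $K_0\ge3$. There we use equal weights and the polynomials $\pm z^{D/2}-z^D/2$, for which $\beta=-1/12$.

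On $E_N$, inequality (10) shows that every MLE $G$ has $t\lesssim\sqrt\xi$, and hence $\Delta\lesssim N^{-1/2}$. Let $a_k$ be the Taylor coefficient of $x_1^r$ in its function $A_k$. The linear functional $a_1-a_k$ vanishes on the kernel of $\Lambda$. Applying (6) to both $G$ and $G_N$ therefore gives
$$\big|\sqrt N(a_1-a_k)-\beta\big|\le C\sqrt\xi+o(1)\qquad(k\ge2).$$
For small $\xi$ and large $N$, some cell thus has $|a_k|\ge|\beta|/(4\sqrt N)$.

When $r=2D$ we also need the sign. In that case some cell $k\ge2$ is a singleton. Its gate perturbation is $O(\Delta)$ and has degree at most $D$, so $a_k=O(\Delta^2)$. Hence $a_1\le-|\beta|/(4\sqrt N)$, and we select the first cell.

**Step 5: From the Coefficient to the Gate Error.** Restrict the selected cell to the first axis, and let $\rho$ be the weighted size of its polynomials. Its function $F$ satisfies
$$|F_j|\lesssim N^{-1/2}\quad(j<r),\qquad N^{-1/2}\lesssim|F_r|\lesssim\rho^r.$$
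By (5), $\rho\to0$. We claim that $\theta\gtrsim\rho^{\lfloor D/2\rfloor}$, uniformly on $E_N$.

Suppose that this fails along a sequence. Pass to a subsequence on which the cell size is constant and the weights and the polynomials $p_i(z/\rho)$ converge. The limit has positive weights and weighted size one. Since the claim fails, its polynomials have no terms of degree at most $D/2$. By (4), its function $F$ has a positive coefficient in some degree at most $2D$.

On the other hand, $\rho^{-j}|F_j|\lesssim\rho^{r-j}\to0$ for $j<r$, so the limit has order at least $r\ge2D$. If $r=2D$, its coefficient of degree $r$ is nonpositive by Step 4. This contradiction proves the claim.

Hence $\theta^2\gtrsim N^{-\lfloor D/2\rfloor/\bar r}$ for every MLE on $E_N$. The exponent $\lfloor D/2\rfloor/\bar r$ is at most $1/4$, so this term dominates $\Delta$. Relation (8) now proves (c). ∎
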